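# Exact Worst-Case Neighborhoods of Memoryless Stochastic Polyak Step Sizes: The Limits of Safeguarding in Non-smooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Without interpolation, stochastic Polyak step sizes are only guaranteed to reach a neighborhood of the optimal value. We determine its worst-case size on convex $G$-Lipschitz finite sums of unrestricted dimension. The result covers every memoryless Polyak-type rule, meaning a continuous function of the sampled loss gap and subgradient norm that vanishes exactly at zero gap, with or without constant momentum. The size is the value of a one-step moment problem. Our hard instances depend on the horizon $T$, start within distance $O(\sqrt{\log T})$ of a minimizer, and defeat every averaging of the iterates.

For the safeguarded step size of Oikonomou and Loizou, with safeguard $M$ and noise level $\sigma^2$, the neighborhood is exactly $G\sigma^2/\sqrt M$ when $M\le G^2$, so their constant cannot be improved. It is exactly $M\sigma^2/(2M-G^2)$ when $M\ge G^2$. For $M\le G^2$, no memoryless rule that keeps their rate on noiseless $\sqrt M$-Lipschitz problems has a smaller neighborhood. Giving up a constant factor in that rate still leaves a coefficient of $\sigma^2$ above $1/2$, and does not allow their second-moment noise measure to be replaced by any lower moment.

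## 1 Introduction

Polyak's step size divides the current loss gap by the squared subgradient norm (Polyak, 1969). Its stochastic versions replace the optimal value by a lower bound on each sampled loss (Berrada et al., 2020; Loizou et al., 2021; Orvieto et al., 2022). They need no estimate of the distance to a solution, but their guarantees contain a term that does not decay with the number of iterations.

Oikonomou and Loizou (2025), cited below as [OL], control this term for non-smooth losses by bounding the denominator from below. We ask how far their guarantee can be improved by a sharper analysis, by momentum, or by a different formula for the step size.

**Problem Setup and Main Algorithms.** We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. Each $f_i$ is convex, $G$-Lipschitz and bounded below by a known $\ell_i^*$. Let $x^*$ be a minimizer, $f^*=f(x^*)$ and $D=\|x^0-x^*\|$. A problem includes a fixed selection of subgradients. At each step an index $i$ is drawn uniformly and independently, and we receive $g_i^t\in\partial f_i(x^t)$.

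The Iterate Moving Average method starts from $z^0=x^0$ and iterates
$$
z^{t+1}=z^t-\eta_t g_i^t,\qquad x^{t+1}=\frac{\lambda_{t+1}x^t+z^{t+1}}{\lambda_{t+1}+1},\tag{IMA}
$$
with deterministic momentum parameters $\lambda_t\ge0$. Taking $\lambda_t\equiv0$ gives the stochastic subgradient method (SSM). We write $\bar x^T=\frac1T\sum_{t<T}x^t$. Noise is measured by
$$
S_p=\big(\mathbb E_i[(f_i(x^*)-\ell_i^*)^p]\big)^{1/p},\qquad p\ge 1.
$$
In the notation of [OL], $S_2=\sigma^2$ and $S_1=\hat\sigma^2$.

**Prior non-smooth Polyak-type Results.** For SSM with the safeguarded step size $\eta_t=(f_i(x^t)-\ell_i^*)/\max\{\|g_i^t\|^2,M\}$, Theorem 3.1 of [OL] gives
$$
\mathbb E[f(\bar x^T)-f^*]\le\frac{\sqrt{\max\{G^2,M\}}\,D}{\sqrt T}+\sqrt{\frac{\max\{G^2,M\}}{M}}\;\sigma^2. \tag{1}
$$
They also give momentum versions of (1). For the capped rule SPS$_{\max}$ with cap $\gamma_b$, upper bounds are due to Orabona and D'Orazio (2025) and Schaipp et al. (2026). To our knowledge, the exact size of these neighborhoods was not known.

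| Step size | Previous upper bound | Exact neighborhood (this work) |
|---|---|---|
| SPS$_{safe}$, $M\le G^2$ | $G\sigma^2/\sqrt M$ | $G\sigma^2/\sqrt M$ |
| SPS$_{safe}$, $M\ge G^2$ | $\sigma^2$ | $M\sigma^2/(2M-G^2)$ |
| SPS$_{\max}$ | $\min\{G\sqrt{2\gamma_b\hat\sigma^2}+\hat\sigma^2,\ \gamma_bG^2/2\}$ | $G\sqrt{2\gamma_b\bar S}-\bar S$ |

*Table 1. Worst-case neighborhoods on convex $G$-Lipschitz problems of unrestricted dimension, with $\bar S=\min\{\hat\sigma^2,\gamma_bG^2/2\}$. The last column holds for SSM and for every constant momentum.*

### 1.1 Main Contributions

**◇ An exact formula for every memoryless rule.** The worst-case neighborhood under constant momentum equals the value of a moment problem in three scalar variables (Theorems 3.1 and 3.2). The main work is to turn any strictly feasible law for that problem into a convex finite sum on which the method stalls.

**◇ Exact constants for safeguarding.** The formula yields Table 1. For $M\le G^2$ we also find the exact limiting error when both terms of (1) have the same order (Theorem 3.4).

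**◇ Optimality of the safeguard.** Let $M\le G^2$. Any memoryless rule that matches (1) on noiseless $\sqrt M$-Lipschitz problems has at least the neighborhood in (1). If its rate is worse by a constant factor, some safeguarded rule matches that rate with less than twice its neighborhood coefficient (Theorem 3.6).

**◇ Limits of momentum.** Momentum of size $o(T)$ does not shrink the neighborhood. For the safeguarded rule, no deterministic momentum schedule improves the neighborhood in (1) by more than a factor of two (Proposition 3.7).

## 2 Memoryless Polyak-type Step Sizes

**Definition 2.1.** A *rule* is a continuous function $\phi:[0,\infty)\times(0,\infty)\to[0,\infty)$ such that $\phi(u,s)=0$ if and only if $u=0$. It is used in IMA through
$$
\eta_t=\phi\big([q_t]_+,\|g_i^t\|\big),\qquad q_t=f_i(x^t)-\ell_i^*+\langle g_i^t,z^t-x^t\rangle .
$$
If $g_i^t=0$, then $z^{t+1}=z^t$.

With $x^{-1}=x^0$ we have $z^t-x^t=\lambda_t(x^t-x^{t-1})$. Hence $\phi(u,s)=u/\max\{s^2,M\}$ gives both SPS$_{safe}$ and IMA-SPS$_{safe}$ of [OL]. The rule $\min\{u/s^2,\gamma_b\}$ is SPS$_{\max}$. ALI-G (Berrada et al., 2020) and NGN (Orvieto and Xiao, 2024) are also rules. Time-dependent safeguards and moving-average safeguards are not.

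**The one-step problem.** Consider an SSM step whose sampled loss gap is $u$ at the iterate and $v$ at $x^*$, and whose subgradient has norm $s$. The usual bound on the change in squared distance to $x^*$ is
$$
\Delta(u,v,s)=\phi(u,s)^2s^2-2\phi(u,s)(u-v).
$$

**Definition 2.2.** For $S>0$, $p\ge1$ and $\tau\ge0$, let
$$
V_p(\tau)=\sup\big\{\mathbb E[u-v]\;:\;\mathbb E[\Delta(u,v,s)]\ge-\tau,\ \ \mathbb E[v^p]\le S^p\big\},
$$
where the supremum is over finitely supported laws on $[0,\infty)^2\times(0,G]$. Set $N_p(G,S)=V_p(0)$, which may be infinite.

This problem ignores the fact that all iterates must come from one set of convex functions. It also ignores any gain from averaging. We show that neither omission affects the worst-case neighborhood.

### 2.1 Theoretical Comparison with Closely Related Works

**Negative results for Polyak step sizes.** Orvieto et al. (2022) showed that stochastic Polyak steps can be biased. Orabona and D'Orazio (2025) explained this through a squared-loss surrogate and gave examples of instability and cycling. These results show that a neighborhood is real. Our results give its worst-case size and compare all rules. Schaipp et al. (2026) obtain upper bounds for several methods from a one-step stability index, which is close in spirit to $\Delta$.

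**Exact worst-case analyses.** Proving a relaxation exact by constructing an instance is the idea behind performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017). Zamani and Glineur (2024) found the exact last-iterate rate of the deterministic Polyak method with known $f^*$. Grimmer and Shen (2026) and Condat and Richtárik (2026) give exact stochastic bounds for prescribed step sizes. In our setting the step sizes depend nonlinearly on the observations.

**Borrowed tools.** Our upper bound uses the distance recursions of [OL] and Gower et al. (2025). Our instances use the max-of-coordinates function of Nemirovski and Yudin (1983), and we bound exit times by an exponential drift argument as in Hajek (1982).

## 3 Convergence Analysis

All proofs are in the Supplementary Material.

### 3.1 General Rules

Fix a rule $\phi$ and parameters $G,S>0$, $p\ge1$.

**Theorem 3.1 (Upper bound).** *For constant momentum $\lambda\ge0$ and every problem with $S_p\le S$,*
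$$
\mathbb E[f(\bar x^T)-f^*]\le V_p(D^2/T)+\frac{\lambda\,(f(x^0)-f^*)}{T}.
$$
*Moreover, $V_p(\tau)\le(1+\tau/\Delta_0)\,N_p(G,S)$, where $\Delta_0=G^2\phi(S,G)^2$.*

The term in $\lambda$ is absent from Theorem 3.5 of [OL], but some such term is needed. For $f(x)=|x|$, $\ell^*=0$, $x^0=1$ and $M=1$, the iterates are $x^t=(\lambda/(1+\lambda))^t$, so $f(\bar x^T)\to1$ as $\lambda\to\infty$. For fixed $\lambda$ the term does not affect the neighborhood.

**Theorem 3.2 (Lower bound).** *Let $0<N<N_p(G,S)$. There are $n$ and $C$ such that, for all $T\ge2$ and $\Lambda\ge0$, some problem with $n$ components on $\mathbb R^{2T+3}$ has the following properties.*

1. *It satisfies $\ell_i^*=\min f_i$, $S_p\le S$ and $D^2\le C(\Lambda+\log T)$.*
2. *For every momentum sequence in $[0,\Lambda]$, with probability at least $1-1/T$,*
$$
f(x)-f^*\ge N\qquad\text{for all }x\in\operatorname{conv}\{x^0,\dots,x^{T-1}\}.
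$$

Thus weighted averaging, suffix averaging and selecting the best iterate all fail. If $\Lambda=o(T)$, then $D/\sqrt T\to0$, so the error cannot be charged to the first term of (1).

The construction has three parts. Each step moves partly along a new coordinate, which stores its noise in a block $y$. A term proportional to $\|y\|$ turns this noise into loss, and convex kinks hold the iterates at a chosen operating point. Finally, a linear piece lies just below the norm term. It is inactive at the iterates, but keeps the loss high when averaging cancels the noise.

Let $\mathcal E_T(D)$ be the supremum of $\mathbb E[f(\bar x^T)-f^*]$ over all problems, of any size and dimension, with $S_p\le S$ and $\|x^0-x^*\|\le D$. Since $f(x^0)-f^*\le GD$, the two theorems give the following.

**Corollary 3.3.** *For constant momentum, $\mathcal E_T(D_T)\to N_p(G,S)$ whenever $D_T^2/\log T\to\infty$ and $D_T^2/T\to0$.*

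We therefore call $N_p(G,S)$ the *neighborhood* of the rule.

### 3.2 Safeguarded and Capped Step Sizes

**Theorem 3.4.** *Let $\phi(u,s)=u/\max\{s^2,M\}$, $p=2$ and $S=\sigma^2>0$. Then*
$$
N_2(G,\sigma^2)=\begin{cases}G\sigma^2/\sqrt M,& M\le G^2,\\[2pt] M\sigma^2/(2M-G^2),& M\ge G^2.\end{cases}
$$
*If $M\le G^2$, the momentum is constant and $D_T^2/T\to\tau\in(0,\infty)$, then*
$$
\mathcal E_T(D_T)\to G\sqrt{\tau+\sigma^4/M}.
$$
*If $M\ge G^2$, then $V_2(\tau)\le\sqrt{M\tau/\chi+\sigma^4/\chi^2}$, where $\chi=2-G^2/M$.*

The proof of (1) in [OL] reaches $G\sqrt{D^2/T+\sigma^4/M}$ for $M\le G^2$ and then splits the square root. That last step is asymptotically the only loss in their argument. For $M>G^2$ their neighborhood bound is flat in $M$, while the true value keeps decreasing to $\sigma^2/2$.

**Corollary 3.5.** *For $\phi(u,s)=\min\{u/s^2,\gamma_b\}$ and $\hat\sigma^2>0$,*
$$
N_1(G,\hat\sigma^2)=G\sqrt{2\gamma_b\bar S}-\bar S,\qquad \bar S=\min\{\hat\sigma^2,\gamma_bG^2/2\}.
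$$

### 3.3 Optimality of the Safeguard

We now compare all rules that are fast on noiseless problems. Let $A\ge1$. A rule *has rate $(A,M)$* if, for some constant momentum $\lambda\ge0$, it satisfies
$$
f(\bar x^T)-f^*\le\frac{A\sqrt M\,D}{\sqrt T}+\frac{\lambda(f(x^0)-f^*)}{T}\tag{2}
$$
for all $T$, on every $\sqrt M$-Lipschitz problem with $n=1$ and $\ell^*=f^*$. By (1), SPS$_{safe}$ has rate $(1,M)$.

**Theorem 3.6.** *Suppose a rule has rate $(A,M)$, and put $\alpha=\sqrt{1-A^{-2}}\in[0,1)$. For every $G\ge\sqrt M$:*

*(a) $N_2(G,\sigma^2)\ge\sqrt{\dfrac{1-\alpha}{1+3\alpha}}\;\dfrac{G\sigma^2}{\sqrt M}$ for all $\sigma>0$.*

*(b) $\displaystyle\liminf_{\sigma\to\infty}\frac{N_2(G,\sigma^2)}{\sigma^2}\ge\frac{1+\alpha}{1+3\alpha}>\frac12$.*

*(c) $N_p(G,S)=\infty$ for all $1\le p<2$ and $S>0$.*

For $A=1$, part (a) is exactly the neighborhood in (1). So the safeguard is optimal among rules with its rate, simultaneously for all $G\ge\sqrt M$ and all noise levels.

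For $A>1$, consider SPS$_{safe}$ with safeguard $M'=M/(1-\alpha)$. Theorems 3.1 and 3.4, with $\sigma\downarrow0$, show that it has rate $(A,M)$. When $G^2\ge M'$, its neighborhood is $\sqrt{1+3\alpha}<2$ times the bound in (a). When $M\le G^2\le M'$, its neighborhood is at most $\sigma^2$, and (b) applies. Hence its coefficient $\sup_\sigma N_2/\sigma^2$ is less than twice that of any rule with rate $(A,M)$.

Part (c) shows that the move in [OL] from the customary $\hat\sigma^2$ to the larger $\sigma^2$ is forced. A rule with rate (2) has no finite neighborhood in terms of $\hat\sigma^2$. SPS$_{\max}$ has one, and accordingly does not satisfy (2) for any $A$.

### 3.4 Iterate Moving Average with Growing Momentum

The last-iterate guarantee of [OL] uses $\lambda_t=t$, where Theorem 3.2 no longer gives $D/\sqrt T\to0$. A simpler instance covers this case.

**Proposition 3.7.** *Let $\phi(u,s)=u/\max\{s^2,M\}$, $\sigma>0$ and $n\ge3$. For every $T$ there is a problem with $n$ components, $\ell_i^*=\min f_i$, $S_2=\sigma^2$ and $D$ independent of $T$, with the following property. For every momentum sequence, each of $x^0,\dots,x^{T-1}$ and $\bar x^T$ has expected error at least*
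$$
\frac{\sigma^2}{2}\left(\sqrt{\Big(1-\frac1n\Big)\frac{\max\{G^2,M\}}{M}}-\frac1{\sqrt n}\right).
$$

## 4 Conclusion and Future Directions

For memoryless rules with constant momentum, the one-step distance inequality determines the worst-case neighborhood exactly. When $M\le G^2$, the neighborhood of [OL] cannot be improved by a better analysis, by reweighting the iterates, or by another memoryless rule with the same noiseless rate.

Our hard instances have dimension linear in $T$ and use specified subgradients at kinks, so smaller neighborhoods may hold in fixed dimension. For $\lambda_t=t$ we determine the neighborhood only up to a factor of two. We do not find the exact constant of the first term for $M>G^2$, and our lower bounds do not cover step sizes that depend on time or on past observations.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 3.1

For the index sampled at time $t$, let $v_t=f_i(x^*)-\ell_i^*$. If $g_i^t\ne0$, set $(u_t,s_t)=([q_t]_+,\|g_i^t\|)$. Convexity gives $\langle g_i^t,z^t-x^*\rangle\ge q_t-v_t$, so
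$$
\|z^{t+1}-x^*\|^2-\|z^t-x^*\|^2\le\Delta(u_t,v_t,s_t).\tag{3}
$$
When $q_t\le0$, both sides are zero. If $g_i^t=0$, then $x^t$ minimizes $f_i$ and $q_t\le v_t$. In that case set $(u_t,s_t)=(v_t,G)$, for which (3) also holds. In all cases $u_t\ge q_t$.

Choose $t$ uniformly from $\{0,\dots,T-1\}$. The law of $(u_t,v_t,s_t)$ is finitely supported and satisfies $\mathbb E[v^p]\le S^p$. Telescoping (3) gives $\mathbb E[\Delta]\ge-D^2/T$. Hence
$$
\frac1T\sum_{t<T}\mathbb E[q_t-v_t]\le V_p(D^2/T).
$$
Let $\delta_t=\mathbb E[f(x^t)-f^*]$. Since $\langle g_i^t,x^t-x^{t-1}\rangle\ge f_i(x^t)-f_i(x^{t-1})$, we have $\mathbb E[q_t-v_t]\ge(1+\lambda)\delta_t-\lambda\delta_{t-1}$. These lower bounds sum to at least $\sum_{t<T}\delta_t-\lambda\delta_0$. Jensen's inequality gives the first claim.

For the second, take a law feasible at $\tau$ and mix in the atom $(S,S,G)$ with weight $\tau/(\tau+\Delta_0)$. This atom has $\Delta=\Delta_0$ and $u-v=0$. The mixture is feasible at $0$, and its objective is $\Delta_0/(\tau+\Delta_0)$ times the original one. ∎

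### A.2 Preliminary Lemma

Let $\mu(\xi)=\max\{0,\xi_1,\dots,\xi_T\}$. As its subgradient we select the basis vector $\mathbf e_j$ with the smallest $j\ge1$ such that $\xi_j=\mu(\xi)$, or $0$ if there is no such $j$.

**Lemma A.1.** *Suppose a block $\xi\in\mathbb R^T$ starts with every coordinate equal to $\bar\xi\ge0$. Suppose each step changes this block of $z^t$ by subtracting a nonnegative multiple of the selected subgradient at $x^t$. Then, for $t<T$, the block $\xi^t$ of $x^t$ satisfies $\mu(\xi^t)=\xi_T^t=\bar\xi$. The selected subgradient is a basis vector orthogonal to $z^t-x^t$.*

*Proof.* The point $x^t$ is a convex combination of $z^0,\dots,z^t$ with positive weight on $z^t$. So each coordinate is either untouched and equal to $\bar\xi$ in both sequences, or strictly below $\bar\xi$ in both. The selection is the first untouched coordinate, and at most $t$ coordinates have been touched. ∎

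### A.3 Realizing a Law by a Convex Problem

**Proposition A.2.** *Let $\tau\ge0$ and $(u_i,v_i,s_i)\in(0,\infty)\times[0,\infty)\times(0,G]$ for $i=1,\dots,n$. Write $\phi_i=\phi(u_i,s_i)$, and let $\mathbb E$ average over $i$. Assume*
$$
\mathbb E[\Delta(u_i,v_i,s_i)]>-\tau,\qquad \min_i\phi_i^2s_i^2>\tau,\qquad \mathbb E[u_i-v_i-\tau/\phi_i]>0.\tag{4}
$$
*For every $\varepsilon>0$ there is $C$ such that, for all $T\ge2$ and $\Lambda\ge0$, some problem with $2n$ components $f_{i,\pm}$ on $\mathbb R^{2T+3}$ satisfies*
$$
\ell^*_{i,\pm}=\min f_{i,\pm}=0,\qquad f_{i,\pm}(x^*)=v_i,\qquad D^2\le(1+\varepsilon)\tau T+2C(\Lambda+\log T).
$$
*For every momentum sequence in $[0,\Lambda]$, with probability at least $1-1/T$, every convex combination of $x^0,\dots,x^{T-1}$ has error at least $\mathbb E[u_i-v_i]-\varepsilon$.*

*Proof.* **Step 1: constants.** Define
$$
\kappa_i=\frac{\sqrt\tau}{\phi_i},\qquad \nu_i=\sqrt{s_i^2-\kappa_i^2}>0,\qquad m_i=u_i-v_i-\frac{\tau}{\phi_i}.
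$$
By (4), $\mathbb E[m_i]>0$ and
$$
\mathbb E[\phi_i^2\nu_i^2]-2\mathbb E[\phi_im_i]=\mathbb E[\Delta]+\tau>0.
$$
We can therefore choose $c>0$ with $\mathbb E[\phi_im_i]<c\,\mathbb E[\phi_i]<\frac12\mathbb E[\phi_i^2\nu_i^2]$. Put
$$
a_i(k)=-\phi_i(m_i-c+k),\qquad b_i(k)=\phi_i^2\nu_i^2-2\phi_i(c+k).
$$
Both have positive mean at $k=0$. Fix $K\ge\mathbb E[m_i]$ so large that both have negative mean at $k=K$.

Let $2\rho>0$ be the smallest absolute value of these four means. Let $L=\rho+\max\{|a_i(k)|,|b_i(k)|:i\le n,\ k\in\{0,K\}\}$ and $\bar\phi=1+\max_i\phi_i$.

We will take $\omega\in(0,1/4)$ small, then $C$ large, and set $R^2=C(\Lambda+\log T)$. Both choices depend only on the atoms, $\phi$, $G$, $\tau$ and $\varepsilon$. Constants in $O(\omega)$ do not depend on $\omega$, $C$, $T$ or $\Lambda$.

**Step 2: the problem.** Write $x=(w,\zeta,y,\xi)$ with $w,\zeta\in\mathbb R$, $y=(y_0,\dots,y_T)$ and $\xi\in\mathbb R^T$. The function $\mu(y)$ ignores $y_0$. With $W=w/R$ and $Y=\|y\|/R$, define
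$$
\begin{aligned}
h_{i,\pm}={}&v_i+(m_i-c)W+c\max\{Y,(1-4\omega)W\}\\
&+K\big([W-1]_++[Y-1]_++[-W]_+\big)\pm\frac{\zeta}{RT},\\
f_{i,\pm}={}&\big[h_{i,\pm}+(1-\omega)\big(\nu_i\mu(y)+\kappa_i\mu(\xi)\big)\big]_+ .
\end{aligned}
$$
These functions are convex. Each $h_{i,\pm}$ is $(C_0/R)$-Lipschitz, where $C_0=\max_i|m_i|+2c+3K+1$. Take $C$ large enough that $C_0/R\le\omega\min_is_i$. Then $f_{i,\pm}$ is $s_i$-Lipschitz. Varying $\zeta$ shows that $\min f_{i,\pm}=0$.

Drop the outer positive part and average. The $\zeta$ terms cancel, which gives
$$
f(x)\ge\mathbb E[v_i]+(\mathbb E[m_i]-4c\omega)W+K[-W]_++(1-\omega)\mathbb E[\kappa_i]\,\mu(\xi).\tag{5}
$$
For small $\omega$ we have $0\le\mathbb E[m_i]-4c\omega\le K$. Thus $x^*=0$ is a minimizer, and $f_{i,\pm}(0)=v_i$.

Start at $w=R$, $\zeta=0$, $y=-R\mathbf e_0$, with every coordinate of $\xi$ equal to $\bar\xi=\sqrt\tau/(1-\omega)$. Then $D^2=2R^2+\tau T/(1-\omega)^2$, as required for small $\omega$. We select subgradients term by term, using slope $0$ at the kink of a positive part.

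**Step 3: behavior near the operating point.** Hats denote quantities computed from $z^t$, and unhatted quantities are computed from $x^t$. Let $t^*$ be the first time at which $|\hat W_t-1|>\omega$ or $|\hat Y_t-1|>\omega$. We prove the following by induction for $t<\min\{t^*,T\}$.

- **(i)** In both $y^t$ and $\hat y^t$, coordinates $0,\dots,t$ are negative and the others are zero. Also $2\hat y_j^t\le y_j^t$ for all $j$.
- **(ii)** The $(w,\zeta,y)$ part of $z^t-x^t$ has norm at most $\omega R/2$.
- **(iii)** The sampled subgradient is a subgradient of $h_{i,\pm}$, plus $(1-\omega)\nu_i\mathbf e_{t+1}$ in the $y$ block, plus $(1-\omega)\kappa_i$ times the selected basis vector in the $\xi$ block. Moreover $q_t=u_i+O(\omega)$, $\|g_i^t\|=s_i+O(\omega)$ and $0<\eta_t\le\bar\phi$.

Claims (i) and (ii) hold at $t=0$.

*Claims (i) and (ii) imply (iii).* By (ii), $W_t$ and $Y_t$ are within $2\omega$ of $1$. Since $(1-4\omega)(1+2\omega)<1-2\omega$, the maximum in $h_{i,\pm}$ is attained only by $Y_t$.

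By (i), $\mu(y^t)=0$ and its selected subgradient is $\mathbf e_{t+1}$. By Lemma A.1, $\mu(\xi^t)=\bar\xi$. The earlier steps give $|\zeta^t|\le\bar\phi/R$, so the $\zeta$ term is at most $\omega$ in absolute value for large $C$. The argument of the outer positive part is therefore
$$
v_i+m_i+\kappa_i\sqrt\tau+O(\omega)=u_i+O(\omega)>0.
$$
This gives the stated form of $g_i^t$, whose norm is within $C_0/R$ of $(1-\omega)s_i$.

Both basis vectors are orthogonal to $z^t-x^t$, so $|\langle g_i^t,z^t-x^t\rangle|\le C_0\omega/2$. By continuity of $\phi$, the step $\eta_t$ is as close to $\phi_i$ as we wish when $\omega$ is small. This proves (iii).

For later use, set $k_t=K\mathbf 1\{W_t>1\}$ and $k_t'=K\mathbf 1\{Y_t>1\}$. Both are determined before the sample at time $t$. The $w$ and $y$ components of $g_i^t$ are
$$
\frac{m_i-c+k_t}{R}\qquad\text{and}\qquad \frac{c+k'_t}{R}\,\frac{y^t}{\|y^t\|}+(1-\omega)\nu_i\mathbf e_{t+1}.\tag{6}
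$$

*Claim (i) at time $t+1$.* Fix a coordinate and write $X=-y_j^t$ and $Z=-\hat y_j^t$, so $0\le X\le2Z$. Let $X^+,Z^+$ be their next values. Since $Y_t\ge1/2$, (6) gives
$$
Z^+\ge Z-rX\ge(1-2r)Z,\qquad r=2\bar\phi(c+K)/R^2.
$$
For large $C$ we have $2r<1/(1+2\Lambda)$. With $\beta=\lambda_{t+1}/(1+\lambda_{t+1})$, this implies $1-2r>2\beta/(1+\beta)$. Hence
$$
X^+=\beta X+(1-\beta)Z^+\le\Big(\frac{2\beta}{1-2r}+1-\beta\Big)Z^+\le2Z^+ .
$$
These relations also show that negative coordinates stay negative. By (6), coordinate $t+1$ becomes negative and later coordinates stay zero.

*Claim (ii) at time $t+1$.* IMA gives $z^{t+1}-x^{t+1}=\beta(z^t-x^t-\eta_tg_i^t)$. Thus $z^{t+1}-x^{t+1}$ is a linear combination of the past steps. The coefficient of step $j$ has absolute value at most $(\Lambda/(1+\Lambda))^{t+1-j}$. These bounds, and their squares, each sum to at most $\Lambda$.

The contributions of $h_{i,\pm}$ have total norm at most $\bar\phi\Lambda C_0/R$. The contributions along the orthogonal vectors $\mathbf e_{j+1}$ have total norm at most $\bar\phi G\sqrt\Lambda$. Since $R^2\ge C\Lambda$, the sum is at most $\omega R/2$ for large $C$. This completes the induction.

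**Step 4: drift.** Let $P_t=R^2\hat W_t$ and $Q_t=\|\hat y^t\|^2=R^2\hat Y_t^2$. For $t<\min\{t^*,T\}$, (6) and (i) give
$$
\begin{aligned}
P_{t+1}-P_t&=-\eta_t(m_i-c+k_t),\\
Q_{t+1}-Q_t&=-2\eta_t(c+k_t')\frac{\langle y^t,\hat y^t\rangle}{R\|y^t\|}+\eta_t^2\Big((1-\omega)^2\nu_i^2+\frac{(c+k'_t)^2}{R^2}\Big).
\end{aligned}
$$
By (ii), $\langle y^t,\hat y^t\rangle/(R\|y^t\|)=1+O(\omega)$. For small $\omega$ and large $C$, the two increments are therefore within $\rho$ of $a_i(k_t)$ and $b_i(k_t')$, respectively. In particular, both are bounded by $L$ in absolute value.

If $\hat W_t>1+\omega/2$, then (ii) gives $k_t=K$, so the conditional drift of $P_t$ is at most $-\rho$. If $\hat W_t<1-\omega/2$, then $k_t=0$ and the drift is at least $\rho$. The same statements hold for $\hat Y_t$ and $Q_t$.

**Step 5: exit probability.** For $t^*<T$ to occur, $P$ or $Q$ must cross one of four intervals against this drift. They correspond to $\hat W$ or $\hat Y$ lying in $(1+\omega/2,1+\omega]$ or $[1-\omega,1-\omega/2)$. Each interval has length at least $\omega R^2/2$, which exceeds $L$ for large $C$.

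Let $J$ be the outward increment inside one of these intervals, and put $\vartheta=\rho/L^2$. Since $\vartheta|J|\le1$,
$$
\mathbb E[e^{\vartheta J}\mid\text{past}]\le1-\vartheta\rho+\vartheta^2L^2=1.
$$
Fix an interval and an entrance time. The process enters within $L$ of the inner endpoint. The exponential of $\vartheta$ times its outward displacement is a nonnegative supermartingale, when stopped on leaving the interval or at $\min\{t^*,T\}$. So this excursion crosses the interval with probability at most $\exp(-\vartheta(\omega R^2/2-L))$.

A union bound over intervals and entrance times gives
$$
\Pr(t^*<T)\le4T\exp\big(-\vartheta(\omega R^2/2-L)\big)\le1/T,
$$
where the last inequality holds for large $C$ because $R^2\ge C\log T$.

**Step 6: the error.** If $t^*\ge T$, every $x^t$ with $t<T$ has $W\ge1-2\omega$ and $\xi_T=\bar\xi$. Both properties pass to convex combinations. By (5), every such combination has error at least
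$$
(\mathbb E[m_i]-4c\omega)(1-2\omega)+\mathbb E[\tau/\phi_i]=\mathbb E[u_i-v_i]-O(\omega).
$$
Taking $\omega$ small completes the proof. ∎

### A.4 Proof of Theorem 3.2

Choose a law feasible at $\tau=0$ with $\mathbb E[u-v]>N$. Mix in a small mass at $(S/2,S/2,G)$, where $\Delta>0$. Both constraints become strict, and the objective stays above $N$.

By continuity, we may move atoms with $u=0$ to small positive values of $u$ and make all weights rational. Listing the atoms with repetitions gives a uniform law that satisfies (4) with $\tau=0$. Apply Proposition A.2 with $\varepsilon=\mathbb E[u-v]-N$. ∎

### A.5 Proof of Theorem 3.4

Put $a=\sigma^2\sqrt n$.

**The case $M\le G^2$.** As in [OL],
$$
\Delta\le\frac{v^2-(u-v)^2}{\max\{s^2,M\}}\le\frac{v^2}{M}-\frac{(u-v)^2}{G^2}.
$$
By Jensen's inequality, $V_2(\tau)\le\delta:=G\sqrt{\tau+\sigma^4/M}$.

For the reverse bound, put mass $1-1/n$ at $(\delta,0,G)$ and mass $1/n$ at $(a,a,\sqrt M)$. The values of $\Delta$ are $-\delta^2/G^2$ and $a^2/M$, so
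$$
\mathbb E[v^2]=\sigma^4,\qquad \mathbb E[\Delta]+\tau=\frac{\delta^2}{nG^2}>0,\qquad \mathbb E[u-v]=\Big(1-\frac1n\Big)\delta .
$$
Taking $\tau=0$ and $n\to\infty$ gives the formula for $N_2$.

For $\tau>0$, the values of $\phi^2s^2$ are $\delta^2/G^2>\tau$ and $n\sigma^4/M$. Also $\mathbb E[u-v-\tau/\phi]\to\delta-\tau G^2/\delta>0$ as $n\to\infty$. Hence (4) holds for large $n$.

Now suppose $D_T^2/T\to\tau$. Apply Proposition A.2 to this law with any $\tau'\in(0,\tau)$ in place of $\tau$, and with $(1+\varepsilon)\tau'<\tau$. For large $T$ the resulting problem has $D\le D_T$. Letting $\varepsilon\to0$, $n\to\infty$ and $\tau'\to\tau$ gives $\liminf\mathcal E_T(D_T)\ge\delta$. Theorem 3.1 gives the matching upper limit.

**The case $M\ge G^2$.** Here $\phi=u/M$ and $\chi\in[1,2)$. We have
$$
M\Delta\le2uv-\chi u^2=\frac{v^2}{\chi}-\chi\Big(u-\frac v\chi\Big)^2,
$$
with equality at $s=G$. Since $u-v\le u-v/\chi$, Jensen's inequality gives the stated bound on $V_2(\tau)$. In particular $N_2\le\sigma^2/\chi$.

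Put mass $1-1/n$ at $(\sigma^2/\chi,0,G)$ and mass $1/n$ at $(a/\chi,a,G)$. Then $\mathbb E[v^2]=\sigma^4$ and $M\,\mathbb E[\Delta]=\sigma^4/(n\chi)>0$. As $n\to\infty$, the objective tends to $\sigma^2/\chi$. ∎

### A.6 Proof of Corollary 3.5

The step $\phi(u,s)$ maximizes $2\gamma u-\gamma^2s^2$ over $\gamma\in[0,\gamma_b]$. So for every $\gamma\in(0,\gamma_b]$,
$$
\Delta\le-2\gamma u+\gamma^2G^2+2\gamma_bv .
$$
Every feasible law therefore satisfies $\mathbb E[u-v]\le\gamma G^2/2+(\gamma_b/\gamma-1)\hat\sigma^2$. The choice $\gamma=\sqrt{2\gamma_b\bar S}/G$ gives the upper bound.

For the lower bound, let $\delta=G\sqrt{2\gamma_b\bar S}\le\gamma_bG^2$. Put mass $1-1/n$ at $(\delta,0,G)$ and mass $1/n$ at $(\bar S,n\bar S,\sqrt{\bar S/\gamma_b})$. The values of $\Delta$ are $-2\gamma_b\bar S$ and $(2n-1)\gamma_b\bar S$. Thus $\mathbb E[\Delta]>0$, $\mathbb E[v]=\bar S$ and $\mathbb E[u-v]=(1-1/n)(\delta-\bar S)$. Let $n\to\infty$. ∎

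### A.7 Proof of Theorem 3.6

Let $r(u)=M\phi(u,\sqrt M)/u$ and $\theta=(1-\alpha)/(1+\alpha)$.

**Step 1: the rate forces large steps.** We show that $\limsup_{u\to\infty}r(u)\ge\theta$.

Fix $U>0$ and $b\in(0,1)$, and let $\Gamma=\max_{0\le u\le U}\phi(u,\sqrt M)$. For large $T$, define $R^2=T\Gamma bU$ and $\kappa^2=M-(bU/R)^2>0$. Consider
$$
f(w,\xi)=bU\,[w]_+/R+\kappa\,\mu(\xi),\qquad \ell^*=f^*=0 .
$$
This function is $\sqrt M$-Lipschitz. Start at $w=R$, with every coordinate of $\xi\in\mathbb R^T$ equal to $(1-b)U/\kappa$.

We claim that $R\ge w^t\ge\hat w^t\ge R(1-t/T)$ for $t<T$. If this holds at time $t$, Lemma A.1 gives $\|g^t\|=\sqrt M$ and $q_t=(1-b)U+bU\hat w^t/R\in(0,U]$. So $\eta_t\le\Gamma$, and $\hat w$ decreases by at most $\Gamma bU/R=R/T$. Since $w^{t+1}$ is a convex combination of $w^t$ and $\hat w^{t+1}$, the claim follows by induction.

Consequently $f(\bar x^T)\ge(1-b/2)U$. On the other hand, $f(x^0)=U$ and $D^2/T\to\Gamma bU+(1-b)^2U^2/M$. Letting $T\to\infty$ in (2) gives
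$$
\frac{M\Gamma}{U}\ge\frac{(1-\alpha^2)(1-b/2)^2-(1-b)^2}{b}.
$$
If $\alpha>0$, choose $b=1-\theta$. The right side is then $(\theta-\theta^2)/(1-\theta)=\theta$. If $\alpha=0$, let $b\downarrow0$ to obtain $1=\theta$.

So for every $U$ there is $u\le U$ with $M\phi(u,\sqrt M)\ge\theta U\ge\theta u$. These points tend to infinity with $U$, because $\phi(\cdot,\sqrt M)$ is bounded on compact sets. This proves the assertion.

**Step 2: rare large losses supply distance.** Let $\vartheta=\min\{1,\limsup_{u\to\infty}r(u)\}\ge\theta$ and $I=\vartheta/((2-\vartheta)M)$. For $v=(2-\vartheta)u$,
$$
\Delta(u,v,\sqrt M)=\frac{u^2}{M}\big(r(u)^2+2r(u)(1-\vartheta)\big).
$$
The last factor increases with $r(u)$. Hence $\liminf\Delta/v^2\ge I$ along some sequence $u\to\infty$.

Give this atom mass $\sigma^4/v^2$, and give the remaining mass to a fixed atom $(\delta,0,s)$ with $s\le G$. Then $\mathbb E[v^2]=\sigma^4$ and $\mathbb E[u-v]\to\delta$ along the sequence. The law is eventually feasible if $\Delta(\delta,0,s)>-I\sigma^4$. Therefore
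$$
\Delta(\delta,0,s)>-I\sigma^4\quad\Longrightarrow\quad N_2(G,\sigma^2)\ge\delta.\tag{7}
$$

**Step 3: conclusions.** Completing the square shows that $\Delta(\delta,0,G)\ge-\delta^2/G^2$ for any rule. So (7) gives $N_2\ge G\sigma^2\sqrt I$. This proves (a), since
$$
\frac{\vartheta}{2-\vartheta}\ge\frac{\theta}{2-\theta}=\frac{1-\alpha}{1+3\alpha}.
$$

For (c), fix any $\delta>0$, take $s=G$, and choose $\sigma$ with $\delta<G\sigma^2\sqrt I$. The laws from Step 2 satisfy $\mathbb E[v^p]=\sigma^4v^{p-2}\to0$ when $p<2$. Thus $N_p(G,S)\ge\delta$ for every $S>0$.

For (b), if $\vartheta=1$ then $N_2\ge G\sigma^2/\sqrt M\ge\sigma^2$, which suffices. Otherwise fix $\vartheta'\in(\vartheta,1)$. For all large $\delta$ we have $r(\delta)\le\vartheta'$, so
$$
\Delta(\delta,0,\sqrt M)=-r(\delta)(2-r(\delta))\frac{\delta^2}{M}\ge-\vartheta'(2-\vartheta')\frac{\delta^2}{M}.
$$
By (7), $\liminf_{\sigma\to\infty}N_2/\sigma^2\ge\sqrt{MI/(\vartheta'(2-\vartheta'))}$. As $\vartheta'\downarrow\vartheta$, this tends to
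$$
\frac1{2-\vartheta}\ge\frac1{2-\theta}=\frac{1+\alpha}{1+3\alpha}.\qquad∎
$$

### A.8 Proof of Proposition 3.7

Let $H=\max\{G^2,M\}$ and $a=\sigma^2\sqrt n$. Define $\delta>0$ by $(1-1/n)\delta^2/H=\sigma^4/(4M)$. Choose $R$ so large that $\delta/R<G$ and $a/(2R)<\min\{G,\sqrt M\}$.

With $W=w/R$ and $\xi\in\mathbb R^T$, set
$$
f_1=a[1-W/2]_+,\qquad f_i=\delta[W]_++\sqrt{G^2-\delta^2/R^2}\;\mu(\xi)\quad(i\ge2).
$$
These functions are convex and $G$-Lipschitz, with minimum $0$. Put
$$
m=\Big(1-\frac1n\Big)\delta-\frac{a}{2n},
$$
which is the bound in the proposition and is positive for $n\ge3$. We have $f(x)\ge f(0)+m[W]_+$. Thus $x^*=0$ is a minimizer and $S_2=\sigma^2$. Start at $(w,\xi)=(R,0)$, so $D=R$.

While $W_t$ and $\hat W_t$ lie in $(0,2)$, Lemma A.1 gives $q_t=\delta\hat W_t$ and $\|g_i^t\|=G$ for $i\ge2$. For $i=1$ we have $q_t=a(1-\hat W_t/2)$ and $\|g_1^t\|^2<M$. Therefore
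$$
\hat W_{t+1}=\begin{cases}\hat W_t-\dfrac{\delta^2}{HR^2}\,\hat W_t,& i\ge2,\\[8pt] \hat W_t+\dfrac{a^2}{4MR^2}\,(2-\hat W_t),& i=1.\end{cases}
$$
Both coefficients lie in $(0,1)$, so both maps preserve $(0,2)$. Since $W_t$ is a convex combination of $\hat W_0,\dots,\hat W_t$, it also stays in $(0,2)$.

By the choice of $\delta$,
$$
\mathbb E[\hat W_{t+1}]=\mathbb E[\hat W_t]+\frac{\sigma^4}{2MR^2}\big(1-\mathbb E[\hat W_t]\big).
$$
Since $\hat W_0=1$, we get $\mathbb E[\hat W_t]=1$ for all $t<T$. The momentum weights are deterministic, so $\mathbb E[W_t]=1$ as well. Each iterate, and their average, therefore has expected error at least $m$. ∎
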